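# Partial Price Differentiation with Logarithmic Utilities: A Near-Linear-Time Algorithm and the Asymptotic Worst-Case Revenue Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partial price differentiation problem of Li and Huang. A service provider with complete information sells one limited resource to $I$ groups of users with logarithmic utilities, and may use at most $J$ unit prices. Their enumeration takes $O(I^J)$ time. We compute an optimal scheme, for every $J$, in $O(I\log(J+1))$ operations on real numbers (including square roots) when the groups are sorted. We also bound the revenue cost of using only $J\ge2$ prices. On every instance of this model, the loss relative to complete price differentiation is at most $\pi^2/(12(J-1)^2)$. The constant is best possible: the worst-case relative loss is $\pi^2/(12J^2)+O(J^{-3})$.

## I. Introduction

A provider that knows its users earns the most from usage-based pricing by giving each group its own price. A practical tariff has only a few prices. Li and Huang [1] formalized this restriction as the *partial price differentiation* ($PP$) problem. They showed that an optimal scheme serves the groups with the highest willingness to pay and divides them into consecutive clusters. Their main result is an enumeration of these partitions in $O(I^J)$ time, which is polynomial only for fixed $J$. They examined the effect of $J$ on revenue through numerical examples. Two questions remain:

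1. How fast can an optimal scheme be found when $J$ is part of the input?
2. How many prices secure a given share of the revenue, whatever the population and the amount of resource?

We address both in the model of [1], with one resource, logarithmic utilities and complete information. Our contributions are the following.

- *Computation:* For sorted groups, the $PP$ problem can be solved exactly in $O(I\log(J+1))$ real operations (Theorem 2). The algorithm chooses the served market, the clusters and the prices together.
- *Revenue guarantee:* For $J\ge2$, the worst-case ratio $\rho_J$ of the optimal $J$-price revenue to the complete differentiation revenue satisfies
$$\operatorname{sinc}^2\frac{\pi}{2J-2}\;\le\;\rho_J\;\le\;2\operatorname{sinc}\frac{\pi}{2J+3}-1,$$
where $\operatorname{sinc}z=(\sin z)/z$ (Theorems 3 and 4). Both sides are $1-\pi^2/(12J^2)+O(J^{-3})$.

We also show that the stopping rule printed in [1, Algorithm 4] can return a suboptimal scheme (Section V-A). Our proofs do not rely on it.

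The closest algorithmic work concerns shortest paths with a prescribed number of links in Monge graphs [6], [8], [9]. One-dimensional Bregman clustering reduces to that problem [4], and the clustering step of the $PP$ problem is of this kind. Chi and Lian [2] recently obtained $O(I\log(J+1))$ time for a *given* destination. In the $PP$ problem the destination is the size of the served market. It is unknown, and the resource constraint couples it nonlinearly to the path weight. Even after our reduction (Theorem 1), trying every destination costs $O(IJ)$ by matrix searching [5], or $O(I^2\log(J+1))$ by [2]. We use the algorithm of [2] once, together with several of its lemmas. The new ingredients are Lemmas 2–4, which find the best destination within the same time bound.

The closest revenue guarantee is due to Jin and Li [3]. They study buyers with budgets and constant per-unit values, and large markets of unit-demand buyers, and find a worst-case loss asymptotic to $1/(2J)$. Like them, we average over a randomly shifted grid, but the demand model and the rate are different. Quadratic rates are known for finite menus in nonlinear pricing through quantization theory [10]. Our result gives the sharp constant, uniformly over all populations and under a hard resource constraint. Cui and Hamilton [11] study a limited number of segments in a different, feature-based model.

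## II. System Model

The provider has $S>0$ units of resource. Group $i\in\{1,\dots,I\}$ has $N_i\ge1$ users with utility $\theta_i\ln(1+s)$, where $\theta_1>\dots>\theta_I>0$. At unit price $p$, such a user demands $(\theta_i/p-1)^+$. The provider chooses prices $p_i>0$ and numbers of admitted users $n_i\in\{0,\dots,N_i\}$:

$$
\begin{aligned}
PP:\quad\text{maximize}\quad&\sum_i n_ip_i(\theta_i/p_i-1)^+\\
\text{subject to}\quad&\sum_i n_i(\theta_i/p_i-1)^+\le S,\qquad |\{p_1,\dots,p_I\}|\le J.
\end{aligned}
$$

Let $R_J$ be the optimal value. A *cluster* is a set of users charged a common price. Complete price differentiation ($CP$) is the case $J=I$, with value $R^{cp}$. We write
$$x_i=\sqrt{\theta_i},\qquad M_k=\sum_{i\le k}N_i,\qquad A_k=\sum_{i\le k}N_i\theta_i.$$

For every $\lambda>0$, the revenue of a feasible scheme is at most
$$\lambda S+\sum_i n_i(p_i-\lambda)(\theta_i/p_i-1)^+\;\le\;\lambda S+\sum_iN_i\big((x_i-\sqrt\lambda)^+\big)^2.\tag{1}$$
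Let $\lambda^*$ solve $\sum_iN_i(x_i/\sqrt{\lambda^*}-1)^+=S$, and let $K$ be the number of groups with $\theta_i>\lambda^*$. The optimal $CP$ scheme serves groups $1,\dots,K$ at prices $\sqrt{\theta_i\lambda^*}$ and attains (1) at $\lambda^*$. It is computable in $O(I)$ time [1, Theorem 1].

Arithmetic operations, comparisons and square roots of real numbers each take unit time. Multiplying all $\theta_i$ by a constant only rescales prices and revenues, and we use this freely to normalize multipliers.

## III. Optimal Partial Price Differentiation

### A. Clusters as Links

For integers $0\le a\le b\le I$, define
$$w(a,b)=\sqrt{(M_b-M_a)(A_b-A_a)}.$$
A *link* $(a,b)$ with $a<b$ represents the cluster of groups $a+1,\dots,b$. A *path* $P$ is an increasing sequence of vertices, and $w(P)$ is the sum of its link weights. It is *optimal* if it has the least weight among paths with the same endpoints and number of links. Let $v_j(k)$ be the least weight of a path from $0$ to $k$ with at most $j$ links.

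Put $\phi_i(\gamma)=(\gamma+\theta_i/\gamma)/2$. This function decreases on $(0,x_i]$, increases afterwards, and has minimum $x_i$. For $a<b$,
$$w(a,b)=\min_{\gamma>0}\sum_{a<i\le b}N_i\phi_i(\gamma).\tag{2}$$
The unique minimizer is the *center* $\gamma(a,b)=\sqrt{(A_b-A_a)/(M_b-M_a)}\in[x_b,x_{a+1}]$.

**Lemma 1.**

(i) *For every $k$,*
$$v_J(k)=\min_{\Gamma\subset(0,\infty),\ 1\le|\Gamma|\le J}\ \sum_{i\le k}N_i\min_{\gamma\in\Gamma}\phi_i(\gamma).$$

(ii) *For $a\le b\le c\le d$, the Monge inequality $w(a,c)+w(b,d)\le w(a,d)+w(b,c)$ holds. Splitting a link at an interior vertex strictly reduces the weight.*

Since $\phi_i(\gamma)-x_i$ is the Bregman divergence of $-\sqrt{\cdot}$ between $\theta_i$ and $\gamma^2$, these are standard properties [4]. Appendix A gives a short proof.

### B. Removing the Threshold Constraint

Define
$$\mu_k=\frac{v_J(k)}{S+M_k},\qquad r(k)=A_k-\frac{v_J(k)^2}{S+M_k}.$$
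The expression $r(k)$ is the revenue formula of [1], evaluated at the lightest partition of the first $k$ groups. It ignores the positive part in the demand function. For this reason [1] imposes an extra constraint on each partition, which prevents a direct use of dynamic programming.

We replace that constraint by a condition on $k$ alone. Call $k\ge1$ *admissible* if $\mu_k<x_k$. The index $1$ is admissible. Lemma 1(i) gives $v_J(k)\ge v_J(k-1)+N_kx_k$, so an admissible $k\ge2$ satisfies
$$v_J(k-1)<x_k(S+M_{k-1})<x_{k-1}(S+M_{k-1}).$$
The admissible indices therefore form an interval $\{1,\dots,\bar K\}$.

**Theorem 1.** *We have $R_J=\max_{1\le k\le\bar K}r(k)$. Let $k$ attain this maximum, and take any path attaining $v_J(k)$. It is optimal to admit all users of groups $1,\dots,k$ and to charge each cluster $(a,b)$ of this path the price $\mu_k\gamma(a,b)$.*

The proof is in Appendix B. The idea is that a cluster containing a negative demand can be repaired by raising its price, and the repair increases revenue.

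### C. Searching for the Last Admissible Threshold

Assume $2\le J<K$. A path is *$\tau$-shortest* if, among all paths with its endpoints, it minimizes its weight plus $\tau$ times its number of links. Subpaths of such a path are also $\tau$-shortest. Let $d^-_\tau(a,b)$ and $d^+_\tau(a,b)$ be the least and greatest link counts of $\tau$-shortest paths from $a$ to $b$. Adding two optimality inequalities gives
$$d^+_{\tau_2}(a,b)\le d^-_{\tau_1}(a,b)\qquad\text{if }\tau_1<\tau_2.\tag{3}$$

We use the following known facts about Monge weights on an interval $[a,b]$.

- **(M1)** If $f(j)$ is the optimal $j$-link weight, the savings $f(j)-f(j+1)$ are nonincreasing. Thus every optimal path is $\tau$-shortest for some $\tau$. For $\tau=f(j)-f(j+1)$, the optimal paths with $j$ and $j+1$ links are $\tau$-shortest ([9]; [2, Lemma 3.5]).
- **(M2)** The counts $d^\pm_\tau(a,b)$ do not decrease when $[a,b]$ is enlarged. In $O(b-a)$ time one can compute both counts, a $\tau$-shortest path with any prescribed count between them, and the $\tau$-shortest costs from $a$ to all vertices of $[a,b]$ ([7], [8]; [2, Section 2 and Lemmas 3.3–3.4]).
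- **(M3)** Given an optimal path with $j\ge2$ links, one with $j-1$ links can be found in $O(b-a)$ time [2, Lemma 4.5].
- **(M4)** For $a<c<b$ and either sign, $|d^\pm_\tau(a,b)-d^\pm_\tau(a,c)-d^\pm_\tau(c,b)|\le1$ [2, Lemma 4.6].
- **(M5)** An optimal $j$-link path can be found in $O((b-a)\log(j+1))$ time [2, Theorem 1.2].

We keep the destination fixed at $K$ and vary the number of links. Let $P=(P_0,P_1,\dots)$ be an optimal path from $0$ to $K$. Call it *good* if it has at least $J$ links and $P_J$ is admissible. This is easy to test, because its first $J$ links have total weight $v_J(P_J)$.

**Lemma 2.** *We have $J\le\bar K\le K$. Every optimal path from $0$ to $K$ with $\min\{K,2J+2\}$ links is good.*

**Lemma 3.** *Suppose that optimal paths from $0$ to $K$ with $j$ and $j'$ links are given, and that $m=\lfloor(j'-j)/9\rfloor\ge1$. In $O(K)$ time one can find an optimal path from $0$ to $K$ whose link count lies in $[j+m,\,j'-m]$.*

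The proofs are in Appendices C and D. Lemma 2 leaves only $O(J)$ link counts to search. Lemma 3 splits that range in linear time, because it does not insist on the exact midpoint.

### D. Searching for the Optimal Threshold

The best threshold need not be $\bar K$, but it is at most one cluster away.

**Lemma 4.** *Let $(b_0,\dots,b_J)$ be an optimal $J$-link path from $0$ to $\bar K$.*

(i) *$r(k)\le r(b_{J-1})$ for $1\le k<b_{J-1}$.*

(ii) *Given this path, the values $v_J(k)$ for $b_{J-1}\le k\le\bar K$, and a path attaining any one of them, can be found in $O(I)$ total time.*

The proof is in Appendix E. The three lemmas give the following procedure.

**Algorithm 1: Solving the $PP$ problem**

1. Compute all $M_k$ and $A_k$, and the $CP$ scheme. If $J\ge K$, return its prices and reject the groups beyond $K$. If $J=1$, apply Theorem 1 with $v_1(k)=w(0,k)$ and stop.
2. Set $P=(0,K)$. Use (M5) to find an optimal path $P'$ from $0$ to $K$ with $\min\{K,2J+2\}$ links.
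3. While the link counts of $P$ and $P'$ differ by more than one, find an optimal path with a count strictly between them. Use Lemma 3 if the difference is at least nine, and apply (M3) to $P'$ otherwise. The new path replaces $P'$ if it is good, and $P$ if it is not.
4. If $P$ has fewer than $J$ links, set $\bar K=K$ and $B=P'$. Otherwise set $\tau=w(P)-w(P')$ and compute the $\tau$-shortest costs $g(k)$ from $0$. Find $\bar K$ by scanning $P'_J\le k\le P_J$ with $v_J(k)=g(k)-J\tau$. Let $B$ be a $\tau$-shortest $J$-link path from $0$ to $\bar K$.
5. Apply Lemma 4(ii) to $B$, maximize $r(k)$ over its range, and return the scheme of Theorem 1.

**Theorem 2.** *For sorted groups and every $J\ge1$, Algorithm 1 solves the $PP$ problem exactly in $O(I\log(J+1))$ real operations.*

*Proof.* The cases in Step 1 take $O(I)$ time. Otherwise, $P'$ is good by Lemma 2 and $P$ is not, and Step 3 preserves this.

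Suppose that Step 3 ends with $P$ having fewer than $J$ links. Then $P'$ has exactly $J$ links, so $K$ is admissible and $\bar K=K$.

In the other case $P'_J\le\bar K<P_J$, and both paths are $\tau$-shortest by (M1). For $P'_J\le k\le P_J$, (M2) gives
$$d^-_\tau(0,k)\le d^-_\tau(0,P_J)\le J\le d^+_\tau(0,P'_J)\le d^+_\tau(0,k).$$
Hence some $\tau$-shortest path to $k$ has $J$ links, and $v_J(k)=g(k)-J\tau$. This justifies Step 4. Lemma 4 and Theorem 1 justify Step 5.

Step 2 takes $O(I\log(J+1))$ time. In Step 3 the difference of the counts starts below $2J+2$. While it is at least nine, each iteration multiplies it by at most $16/17$. There are thus $O(\log(J+1))$ iterations, each taking $O(I)$ time. Steps 4 and 5 take $O(I)$ time. ∎

*Remark 1.* For unsorted input with possible repetitions, sorting and merging equal groups gives $O(I\log I)$ time. (Appendix B shows that merging loses nothing.) For such input and $J=I-1$, this is optimal for algebraic computation trees. Take $N_i=1$, $S=I$ and $\theta_i\in(1,2)$. Then $\lambda^*<1$, and equality in (1) forces $p_i=\sqrt{\theta_i\lambda^*}$ for all $i$. So $R_{I-1}=R^{cp}$ exactly when two of the $\theta_i$ coincide, which takes $\Omega(I\log I)$ operations to decide [13]. A similar reduction appears in [2]. We claim no matching lower bound for sorted input.

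## IV. Tradeoff between Revenue and the Number of Prices

Let $\rho_J$ be the infimum of $R_J/R^{cp}$ over all $I$, $N_i$, $\theta_i$ and $S$. For $q\in(0,1]$ and $y\in(0,1)$, define
$$G(q,y)=1+y^2-q-\frac{y^2}{q}=(1-y)^2-\frac{(q-y)^2}{q}.$$
Note that $G(1,y)=0$. With $y_i=1/x_i$ and $p=1/q$,
$$\theta_iG(q,y_i)=(p-1)(\theta_i/p-1)=\theta_i+1-2\phi_i(p).\tag{4}$$

### A. A Guarantee for Every Instance

**Lemma 5.** *Let $J\ge2$ and $h=\pi/(2J-2)$. Let $U$ be uniform on $(0,h)$, and put*
$$Q=\{1\}\cup\{\sin^2(U+jh):0\le j\le J-2\}.$$
*For every $y\in(0,1)$,*
$$\mathbb E\max_{q\in Q}G(q,y)\ge\big((\operatorname{sinc}h-y)^+\big)^2.$$

The proof is in Appendix F. The lemma bounds a Lagrangian value. Since the $PP$ problem is not convex, such a value need not be attainable within the resource constraint. We handle this by choosing the multiplier from a balance equation, in the spirit of threshold rules for prophet inequalities [12].

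**Theorem 3.** *For every instance and every $J\ge2$,*
$$R_J\ge\operatorname{sinc}^2\!\Big(\frac{\pi}{2J-2}\Big)R^{cp}\ge\Big(1-\frac{\pi^2}{12(J-1)^2}\Big)R^{cp}.$$

*Proof.* Since $0<R_J<A_I$, there is $\lambda>0$ with
$$\sum_iN_i(\theta_i-\lambda)^+-\lambda S=R_J.$$
Rescale so that $\lambda=1$, and let $k\ge1$ be the number of groups with $\theta_i>1$. Then $R_J=A_k-(S+M_k)$.

If $\mu_k<1$, then $k$ is admissible and $r(k)=A_k-\mu_k^2(S+M_k)>R_J$, contrary to Theorem 1. Hence $v_J(k)\ge S+M_k$. Apply Lemma 1(i) with $\Gamma=\{1/q:q\in Q\}$, and then (4). For every outcome of $Q$,
$$R_J\ge S+A_k+M_k-2v_J(k)\ge S+\sum_{i\le k}N_i\theta_i\max_{q\in Q}G(q,y_i).$$
Put $\sigma=\operatorname{sinc}h$ and take expectations. Lemma 5 gives
$$R_J\ge S+\sum_{i=1}^IN_i\big((\sigma x_i-1)^+\big)^2,$$
where the terms with $i>k$ vanish. By (1) with multiplier $\sigma^{-2}$, the right side is at least $\sigma^2R^{cp}$. Finally, $\sigma^2\ge(1-h^2/6)^2\ge1-h^2/3$. ∎

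### B. Sharpness of the Constant

**Theorem 4.** *For every $J\ge1$,*
$$\rho_J\le2\operatorname{sinc}\frac{\pi}{2J+3}-1.$$

The proof is in Appendix G. The hard instances spread the $CP$ revenue evenly over the angle $t$ defined by $\theta=\sin^{-4}t$. One price can serve only a short range of angles well. Expanding the bounds of Theorems 3 and 4 gives the following.

**Corollary 1.** *As $J\to\infty$,*
$$1-\rho_J=\frac{\pi^2}{12J^2}+O(J^{-3}).$$
*As $\varepsilon\to0$, the least $J$ for which $R_J\ge(1-\varepsilon)R^{cp}$ on every instance is $\pi/\sqrt{12\varepsilon}+O(1)$.*

## V. Numerical Examples

### A. Is the largest feasible market optimal?

Algorithm 4 of [1] starts at $k=K$ and stops at the first $k$ for which some partition gives group $k$ a positive demand. Take
$$\boldsymbol\theta=(2401,49,1),\qquad \boldsymbol N=(1,1,1),\qquad S=69,\qquad J=2.$$
Here $\sqrt{\lambda^*}=57/72$, so $K=3$.

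| Clusters | Lowest price | Last group has positive demand | Revenue |
|---|---|---|---|
| $\{1\},\{2,3\}$ | $295/72$ | no | discarded |
| $\{1,2\},\{3\}$ | $71/72$ | yes | $2451-71^2/72\approx2380.99$ |
| $\{1\},\{2\}$ | $392/71$ | yes | $2450-56^2/71\approx2405.83$ |

The printed rule returns the second row, although the third is better. Comparing all thresholds, as the proof of [1, Theorem 5] describes, repairs the rule within the same $O(I^J)$ bound.

### B. How many prices are enough?

By Theorem 3, four prices always earn more than $91\%$ of $R^{cp}$, six more than $96\%$, and eleven more than $99\%$. By Theorem 4, seven prices can earn less than $99\%$. The number of prices needed to guarantee $99\%$ is therefore between eight and eleven.

## VI. Conclusion

For one resource, logarithmic utilities and complete information, optimal partial price differentiation takes near-linear time in the real-number model, for any number of prices. Its worst-case relative loss is asymptotic to $\pi^2/(12J^2)$. We have not determined $\rho_J$ exactly for individual $J\ge2$. The proofs use the form of the logarithmic demand function, and other utilities remain open.

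## Appendix

### A. Proof of Lemma 1

(i) By (2), the centers of any path give a set $\Gamma$ whose cost is at most the weight of the path. Conversely, given $\Gamma$, assign each group its best element of $\Gamma$, taking the largest in a tie. For $\gamma>\gamma'$, we have $\phi_i(\gamma)\le\phi_i(\gamma')$ exactly when $\theta_i\ge\gamma\gamma'$. The assigned element is therefore nonincreasing in $i$. This defines a path with at most $J$ links, whose weight is at most the cost of $\Gamma$.

(ii) If $b=c$, the inequality follows from (2). It is strict when $a<b<d$, since the two parts have different centers.

Let $b<c$, $\gamma=\gamma(a,d)$ and $\gamma'=\gamma(b,c)$. If $\gamma\ge\gamma'$, bound $w(a,c)$ using $\gamma$ and $w(b,d)$ using $\gamma'$. The resulting sum differs from $w(a,d)+w(b,c)$ only in that groups $c<i\le d$ use $\gamma'$ in place of $\gamma$. This does not increase their cost, because $x_i\le\gamma'\le\gamma$. If $\gamma<\gamma'$, use $\gamma'$ for $(a,c)$ and $\gamma$ for $(b,d)$. Only groups $a<i\le b$ change, and for them $\gamma<\gamma'\le x_i$. ∎

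### B. Proof of Theorem 1

**Step 1: $r(k)\le R_J$ for admissible $k$.** Take a path attaining $v_J(k)$. Let its cluster $j$ have $N^j$ users, total willingness to pay $A^j$, and center $\gamma^j=\sqrt{A^j/N^j}\ge x_k>\mu_k$. Put
$$p^j=\mu_k\gamma^j,\qquad s^j=A^j/p^j-N^j=N^j(\gamma^j/\mu_k-1)>0.$$
Since $\sum_jN^j\gamma^j=v_J(k)$, we have $\sum_js^j=S$ and $\sum_jp^js^j=r(k)$.

The true demand of cluster $j$ at price $p^j$ is at least $s^j$. If it is larger, raise the price until the demand equals $s^j$. With the groups beyond $k$ rejected, the resulting scheme is feasible. It earns at least $r(k)$, and strictly more if any price was raised.

**Step 2: $R_J\le r(k)$ for some admissible $k$.** Relax the problem so that each individual user may be rejected or given any of the $J$ prices. There are finitely many assignments, and prices can be confined to $[\theta_I/(S+1),\theta_1]$. The relaxation therefore has an optimal solution, with value $\tilde R\ge R_J>0$.

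Let $k$ be the largest group index of a user who consumes a positive amount. Suppose that another user, from groups $1,\dots,k$, consumes nothing. Admit that user to the first user's cluster. The cluster's demand strictly increases, and raising its price to restore the former demand strictly increases revenue. This is a contradiction (compare [1, Lemma 2]). So the consuming users are exactly those of groups $1,\dots,k$. Reject all others.

Define $N^j,A^j,\gamma^j$ as above for the nonempty clusters. Near the optimal prices, the revenue is $A_k-\sum_jN^jp^j$ and the constraint is $\sum_jA^j/p^j\le S+M_k$. The prices are a local optimum of this convex program, and hence a global one. Put $V=\sum_j\sqrt{N^jA^j}$ and $\mu=V/(S+M_k)$. The Cauchy–Schwarz inequality and its equality case give
$$p^j=\mu\gamma^j,\qquad \tilde R=A_k-\frac{V^2}{S+M_k}.$$
Now $V$ is the sum, over users, of $\phi_i$ at the user's center. Lemma 1(i) gives $V\ge v_J(k)$, so $\tilde R\le r(k)$ and $\mu\ge\mu_k$. A user of group $k$ in cluster $j$ has positive demand, so $\theta_k>\mu\gamma^j\ge\mu_kx_k$. Thus $k$ is admissible.

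The two steps prove the formula for $R_J$. For a maximizing $k$, no price can have been raised in Step 1, which proves the last assertion. ∎

### C. Proof of Lemma 2

Rescale so that $\lambda^*=1$. Then $S=\sum_{i\le K}N_i(x_i-1)$. For $k>K$ we have $x_k\le1$, and
$$v_J(k)\ge\sum_{i\le k}N_ix_i=S+M_K+\sum_{K<i\le k}N_ix_i\ge x_k(S+M_k).$$
Hence $\bar K\le K$. Also $v_J(J)=\sum_{i\le J}N_ix_i\le S+M_J$ and $x_J>1$, so $J$ is admissible. This settles the case of a path with $K$ links.

Now let $P$ be optimal with $2J+2<K$ links. By (M1) and Lemma 1(ii), it is $\tau$-shortest for some $\tau>0$. Put $k=P_J$ and
$$v=v_J(k),\qquad X=\sum_{i\le k}N_ix_i,\qquad D=v-X,\qquad E=\sum_{k<i\le K}N_i(x_i-1).$$
Note that $S+M_k=X+E$.

**Step 1: a lower bound on $\tau$.** We use the classical comparison between Hellinger and total variation distances. For a link $(a,b)$ of $P$, consider the probability vectors
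$$\alpha_i=\frac{N_i}{M_b-M_a},\qquad\beta_i=\frac{N_i\theta_i}{A_b-A_a}\qquad(a<i\le b),$$
and put
$$e=1-\sum_i\sqrt{\alpha_i\beta_i}=1-\frac{\sum_{a<i\le b}N_ix_i}{w(a,b)}\ge0.$$
We claim that $\tau\ge w(a,b)e^2/2$. This is trivial for a single group. Otherwise the indices with $\beta_i>\alpha_i$ form a nonempty proper initial segment of the link. Write its masses as $\alpha=\sin^2s$ and $\beta=\sin^2t$, with $0<s<t<\pi/2$. Then
$$e\le1-\sum_i\min(\alpha_i,\beta_i)=\beta-\alpha\le\sin(t-s).$$
Splitting the link after this segment saves
$$w(a,b)\Big(1-\sqrt{\alpha\beta}-\sqrt{(1-\alpha)(1-\beta)}\Big)=w(a,b)\big(1-\cos(t-s)\big)\ge\frac{w(a,b)e^2}{2}.$$
The saving is at most $\tau$, which proves the claim.

Over the first $J$ links, the weights sum to $v$ and the products $w(a,b)e$ sum to $D$. The Cauchy–Schwarz inequality gives
$$J\tau\ge\frac{D^2}{2v}.\tag{5}$$

**Step 2: an upper bound on $\tau$.** The last $J+2$ links of $P$ have weight at least $\sum_{k<i\le K}N_ix_i$. The single link $(k,K)$ has weight at most $\sum_{k<i\le K}N_i\phi_i(1)$. Since $P$ is $\tau$-shortest,
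$$(J+1)\tau\le\frac12\sum_{k<i\le K}N_i(x_i-1)^2\le\frac{(x_k-1)E}{2}.\tag{6}$$

Suppose that $k$ is not admissible, so that $v\ge x_k(X+E)$. Since $x_k>1$, this gives $1-1/x_k\le D/v$ and $x_kE\le D$. Multiplying, $(x_k-1)E\le D^2/v$. Then (5) and (6) give $(J+1)\tau\le J\tau$, a contradiction. ∎

### D. Proof of Lemma 3

Let $P$ and $P'$ be the given paths, with $j$ and $j'$ links. By (M1) they are shortest for some charges $\tau_P$ and $\tau_{P'}$. These charges need not be computed.

**Step 1: forming blocks.** Let $e(t)=t-|P\cap(0,P'_t]|$ for $0\le t\le j'$. This integer sequence starts at $0$, ends at $j'-j\ge9m$, and increases by at most one at each step. Cut $P'$ where $e$ first reaches $9,18,\dots,9(m-1)$. This gives $m$ blocks. For block $\ell=[a,b]$, let $r_\ell$ be its number of links of $P'$, and let $s_\ell=|P\cap(a,b]|$. Then
$$r_\ell\ge s_\ell+9,\qquad\sum_\ell r_\ell=j',\qquad\sum_\ell s_\ell=j.$$
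The block is covered by a subpath of $P$ with at most $s_\ell+1$ links. If $s_\ell\ge2$, it contains a subpath of $P$ with $s_\ell-1$ links. By (M2),
$$d^-_{\tau_P}(a,b)\le s_\ell+1,\qquad d^+_{\tau_P}(a,b)\ge s_\ell-1,\tag{7}$$
where the second inequality is trivial for $s_\ell<2$.

**Step 2: choosing a charge.** In each block, apply (M3) four times to the subpath of $P'$. Let $\tau_\ell$ be the weight increase in the last application. By (M1), the block has a $\tau_\ell$-shortest path with $r_\ell-4$ links. It also has a $\tau_{P'}$-shortest path with $r_\ell$ links. Since $s_\ell+1<r_\ell-4<r_\ell$, (3) and (7) imply
$$\tau_{P'}\le\tau_\ell\le\tau_P.$$
Let $\tau$ be a median of the $\tau_\ell$. With linear-time selection, the work so far is $O(K)$.

**Step 3: counting links.** By (3), both $d^-_\tau$ and $d^+_\tau$ are nonincreasing in $\tau$. Every block therefore has $d^-_\tau\le r_\ell$ and $d^+_\tau\ge s_\ell-1$. At least $m/2$ blocks have $\tau_\ell\le\tau$, and in these $d^-_\tau\le r_\ell-4$. At least $m/2$ blocks have $\tau_\ell\ge\tau$, and in these $d^+_\tau\ge r_\ell-4\ge s_\ell+5$. Removing the $m-1$ cuts by (M4), we obtain
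$$d^-_\tau(0,K)\le(j'-2m)+m=j'-m,$$
$$d^+_\tau(0,K)\ge(j-m+3m)-m=j+m.$$
So the interval $[d^-_\tau(0,K),d^+_\tau(0,K)]$ meets $[j+m,j'-m]$, and (M2) produces the required path. ∎

### E. Proof of Lemma 4

In this proof a path may repeat vertices, with $w(a,a)=0$. Thus $v_j(k)$ is a minimum over nondecreasing sequences with exactly $j$ steps. We use the standard *uncrossing* operation, which replaces two such sequences of equal length by their coordinatewise minimum and maximum. By Lemma 1(ii), this does not increase their total weight. Write $b=b_{J-1}$, and note that $(b_0,\dots,b_{J-1})$ attains $v_{J-1}(b)$.

(i) Let $k<b$, and let $(z_0,\dots,z_J)$ attain $v_J(k)$. Uncross $(z_1,\dots,z_J)$ with $(b_0,\dots,b_{J-1})$. The minimum runs from $0$ to $k$. The maximum runs from $z_1$ to $b$, and we prefix it with the link $(0,z_1)$. Hence
$$v_{J-1}(k)+v_J(b)\le v_J(k)+v_{J-1}(b).$$
Optimality of the given path yields
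$$v_{J-1}(b)+w(b,\bar K)\le v_{J-1}(k)+w(k,\bar K).$$
Put $\gamma=\gamma(b,\bar K)$. These two inequalities and (2) give
$$v_J(b)-v_J(k)\le w(k,\bar K)-w(b,\bar K)\le\sum_{k<i\le b}N_i\phi_i(\gamma).\tag{8}$$
Since $\bar K$ is admissible and $x_{\bar K}\le\gamma$,
$$v_J(b)\le v_{J-1}(b)=v_J(\bar K)-\gamma(M_{\bar K}-M_b)<\gamma(S+M_b).$$
Thus $\mu_b<\gamma\le x_i$ for $i\le b$, and (8) remains true with $\mu_b$ in place of $\gamma$.

Define $F(k,\mu)=A_k+\mu^2(S+M_k)-2\mu v_J(k)$. Its minimum over $\mu$ is $r(k)$, attained at $\mu_k$. Multiplying the modified (8) by $2\mu_b$ gives $F(k,\mu_b)\le F(b,\mu_b)$. Therefore $r(k)\le F(k,\mu_b)\le r(b)$.

(ii) Let $b\le k\le\bar K$, and let $(z_0,\dots,z_J)$ attain $v_J(k)$. Uncross it with $(b_0,\dots,b_J)$. The maximum has weight at least $v_J(\bar K)$, so the minimum attains $v_J(k)$. We may thus assume $z_j\le b_j$ for all $j$.

Next uncross $(z_1,\dots,z_J)$ with $(b_0,\dots,b_{J-1})$. The minimum has weight at least $v_{J-1}(b)$, so the maximum can replace $(z_1,\dots,z_J)$. We now have a minimizer with
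$$b_{j-1}\le z_j\le b_j\qquad(1\le j\le J).$$

Run the shortest-path recursion from $0$ through the layers $[b_{j-1},b_j]$, $1\le j\le J$. Its values on the last layer are the required $v_J(k)$. The weights between consecutive layers form a Monge matrix, and adding the distances to the earlier layer preserves this property. All row minima of an $s\times t$ Monge matrix can be found in $O(s+t)$ time [5]. The layers have total size $\bar K+J=O(I)$, and stored predecessors recover a path. ∎

### F. Proof of Lemma 5

**Step 1: an exact average.** Let $0<t<t+\eta\le\pi/2$ and $y=\sin t\sin(t+\eta)$. Then $\cos(2t+\eta)=\cos\eta-2y$, so
$$\int_t^{t+\eta}\sin^2s\,ds=\frac{\eta-\sin\eta\cos\eta}{2}+y\sin\eta,\qquad\int_t^{t+\eta}\frac{y^2}{\sin^2s}\,ds=y\sin\eta.$$
Consequently,
$$\frac1\eta\int_t^{t+\eta}G(\sin^2s,y)\,ds=y^2-2y\operatorname{sinc}\eta+\frac{1+\cos\eta\operatorname{sinc}\eta}{2}\ge(\operatorname{sinc}\eta-y)^2.\tag{9}$$
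The last step uses the Wilker-type inequality $1+\cos\eta\operatorname{sinc}\eta\ge2\operatorname{sinc}^2\eta$ [14]. To check it, put $z=2\eta$, so that it reads $z^2+z\sin z+4\cos z-4\ge0$. The left side and its first three derivatives vanish at $0$, and its fourth derivative is $z\sin z\ge0$ on $[0,\pi]$.

**Step 2: the case $y\le\cos h$.** By continuity, some $t\in(0,\pi/2-h]$ satisfies $\sin t\sin(t+h)=y$. Almost surely exactly one grid angle $U+jh$ lies in $[t,t+h]$, and it is uniform there. Apply (9) with $\eta=h$.

**Step 3: the case $y>\cos h$.** Write $y=\cos\eta$ with $0<\eta<h$, and put $t=\pi/2-\eta$. With probability $\eta/h$ a grid angle lies in $[t,\pi/2]$, and it is then uniform there. Use that angle when it exists, and $q=1$ otherwise. By (9),
$$\mathbb E\max_{q\in Q}G(q,y)\ge\frac\eta h(\operatorname{sinc}\eta-y)^2.$$
It remains to show that $z\big((\operatorname{sinc}z-y)^+\big)^2$ is nonincreasing on $[\eta,h]$. Where it is positive, its derivative is
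$$(\operatorname{sinc}z-y)\big[(\cos z-\operatorname{sinc}z)+(\cos z-y)\big].$$
Both terms in the bracket are nonpositive, which completes the proof. ∎

### G. Proof of Theorem 4

**Step 1: the instances.** For integers $I$ and $T$, put
$$u_i=\cos\frac{(2i-1)\pi}{4I},\qquad x_i=\frac1{1-u_i^2},\qquad N_i=\Big\lceil\frac{T}{\theta_iu_i^2}\Big\rceil,\qquad S=\sum_iN_i(x_i-1),$$
where $\theta_i=x_i^2$. Then $\lambda^*=1$, $y_i=1-u_i^2$, and
$$R^{cp}=S+\sum_iN_i\theta_i(1-y_i)^2=\sum_iN_i\theta_iu_i^2.$$
Take an optimal $J$-price scheme, and let $Q=\{1\}\cup\{1/p_i:p_i>1\}$, so that $|Q|\le J+1$. The first bound in (1) at $\lambda=1$, together with (4), gives
$$R_J\le S+\sum_iN_i\theta_i\max_{q\in Q}G(q,y_i).$$
Here $q=1$ covers the users who are rejected, consume nothing, or face a price of at most $1$. It follows that
$$1-\frac{R_J}{R^{cp}}\ge\frac{\sum_iN_i\theta_iu_i^2L(u_i)}{\sum_iN_i\theta_iu_i^2},\qquad L(u)=\min_{q\in Q}\frac1q\Big(u-\frac{1-q}{u}\Big)^2.\tag{10}$$
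Since $1\in Q$, we have $0\le L\le1$ on $(0,1)$.

**Step 2: the range covered by one price.** Let $\delta_0=\pi/(2J+3)$ and $0<\delta<\delta_0$. Put $\kappa=2\sin(\delta/2)$ and $C=1/\cos(\delta/2)$. For $q\in Q$, choose $t\in[\delta/2,\pi/2)$ with $C\cos t=\sqrt q$, and put $u_\pm=C\sin(t\pm\delta/2)$. Then
$$u_+-u_-=\kappa\sqrt q,\qquad u_+u_-=1-q.$$
The function $u-(1-q)/u$ is increasing for $u>0$. The term of $q$ in $L$ is therefore at most $\kappa^2$ exactly when $u_-\le u\le u_+$.

Under the measure $du/\sqrt{C^2-u^2}$, this interval has mass at most $\delta$, while $(0,1)$ has mass $(\pi-\delta)/2$. So the set $W=\{u\in(0,1):L(u)>\kappa^2\}$ has mass at least
$$\frac{\pi-\delta}2-(J+1)\delta=\frac\pi2\Big(1-\frac\delta{\delta_0}\Big).$$
Since $C\ge1$, the probability of $W$ under the density $2/(\pi\sqrt{1-u^2})$ on $(0,1)$ is at least $1-\delta/\delta_0$.

**Step 3: averaging.** The $u_i$ are the midpoint quantiles of this density, and $W$ is a union of at most $J+2$ intervals. The fraction of the $u_i$ that lie in $W$ is thus at least $1-\delta/\delta_0-(J+2)/I$. Integrate over the level $\kappa^2=2-2\cos\delta$, which stays below $1$. This gives
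$$\frac1I\sum_iL(u_i)\ge\int_0^{\delta_0}\Big(1-\frac\delta{\delta_0}\Big)2\sin\delta\,d\delta-\frac{J+2}{I}=2-2\operatorname{sinc}\delta_0-\frac{J+2}{I}.$$
This bound holds for every such $Q$. As $T\to\infty$, the normalized weights in (10) tend to $1/I$, and the resulting error is uniform in $Q$ because $0\le L\le1$. Letting $T\to\infty$ and then $I\to\infty$ yields $1-\rho_J\ge2-2\operatorname{sinc}\delta_0$. ∎
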